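# Screening All Parameters against All Outputs in a Single Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete one-way sensitivity analysis of a probabilistic network takes a number of propagations that grows with the network. Known bounds avoid this cost, but a parameter that receives a large bound may have next to no effect on any output. In this paper, we ask how accurately the largest sensitivity value over all outputs can be established, for all parameters at once. We prove that no output changes by more than the summed changes of $k+1$ outputs taken from the parameter's own variable and its $k$ parents. A single propagation therefore gives the largest sensitivity value of every parameter to within a factor $k+1$. Under the Strong Exponential Time Hypothesis, this factor is exactly optimal for every $k\ge2$: any smaller constant factor requires essentially quadratic time, even for binary networks without extreme parameters. We further show that this barrier arises as soon as the clique tables are of more than logarithmic size, and not before.

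## 1 INTRODUCTION

The parameters of a probabilistic network are rarely known precisely, and the purpose of a sensitivity analysis is to find the ones that matter. The effect of one parameter on one output probability is described by a *sensitivity function*, which is a quotient of two linear functions [6]. The absolute slope of this function at the parameter's assessment is the *sensitivity value* [12]. A few propagations give these functions for one output and all parameters, or for one parameter and all outputs [11]. Automatic differentiation likewise handles one output at a time [2]. For a network with $n$ variables, relating all parameters to all outputs in this way costs on the order of $n$ propagations, for each evidence profile.

Bounds have been developed to screen the parameters beforehand. Some hold for any network and any evidence [3, 13]. Renooij and Van der Gaag tightened these by using the vertical asymptote of the sensitivity function, which is shared by all outputs and is found for all parameters from one propagation [14]. Other work bounds the attenuation of an error along a chain or a junction tree [9, 18]. All these bounds are one-sided. They can clear a parameter, but they cannot show that some output of the network actually responds to it. The bound from [14], for example, can exceed every true sensitivity value by an arbitrarily large factor.

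In this paper, we ask how much the propagation that yields the asymptotes reveals about the *most sensitive output* of each parameter, and what it costs to learn more. We show that, if the parameter's variable has $k$ parents, this propagation identifies an output whose sensitivity is within a factor $k+1$ of the largest. We then show that the factor $k+1$ is a computational threshold. Table 1 summarises the results; $N$ denotes the cost of one propagation and $w$ the size of the largest clique table.

Table 1: The cost of establishing the largest sensitivity value of every parameter within a factor $\rho$. In the last four rows, $k$, $\rho$ and the number of values per variable are fixed. The last row is for $k\ge2$ and assumes the Strong Exponential Time Hypothesis.

| Factor | Clique tables | Time | Theorem |
|---|---|---|---|
| $\rho=k+1$ | any | $O(N)$ | 3.1 |
| any $\rho>1$ | any | $O(N+n^2\log n\log w)$ | 4.1 |
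| any $\rho>1$ | $w=O(\log n)$ | $O(n^{2-\delta})$ for some $\delta>0$ | 4.2 |
| any $\rho>1$ | $w=o(\log n)$ | $n^{1+o(1)}$ | 4.2 |
| any $\rho<k+1$ | any allowance $w=\omega(\log n)$ | not $O(N^{2-\delta})$ for any $\delta>0$ | 5.2 |

The lower bound builds on the distributed PCP method [1, 16] and on Chen's work on maximum inner products [4], where a similar logarithmic transition occurs. What is specific to probabilistic networks is that every variable is an output. This is why a constant factor is attainable at all. It also means that a reduction must keep all of its own auxiliary variables insensitive.

Section 2 fixes notation and defines the screening problem. In Section 3 we derive the factor $k+1$. Section 4 gives the algorithms for smaller factors, and Section 5 the lower bound. We conclude in Section 6.

## 2 SENSITIVITY FUNCTIONS AND SCREENING

We consider a network with $n$ discrete variables and evidence $e$ with $\Pr(e)>0$. We write $P$ for the posterior $\Pr(\cdot\mid e)$ under the original parameter values. An *output* is a probability $\Pr(a\mid e)$, where $a$ is a value of a single variable.

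Let $x=p(b\mid\pi)$ be a parameter of a variable $B$, where $\pi=(\pi_1,\ldots,\pi_k)$ assigns values to the parents of $B$. We study parameters with an original value $0<x_0<1$; the network may contain zeros and ones elsewhere. As usual, the other parameters of the distribution $p(B\mid\pi)$ are co-varied proportionally. For any event $a$, the sensitivity function $f_a(x)$ expresses $\Pr(a\mid e)$ in terms of $x$. It is either linear or of the form

$$f_a(x)=\frac{r}{x-s}+t,$$

where $s$ is the zero of $\Pr(e)$ as a function of $x$. The *vertex* of the hyperbola is its point of absolute slope one, at horizontal distance $\sqrt{|r|}$ from the asymptote $x=s$.

The *family* of $B$ consists of $B$ and its parents. We call the outputs for $b,\pi_1,\ldots,\pi_k$ the *family outputs* of $x$, and define

$$M=\max_{\text{outputs }a}|f_a'(x_0)|,\qquad L=\max_{\text{family outputs }a}|f_a'(x_0)|.$$

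A *$\rho$-screening* of the network gives, for every parameter, a number in $[M/\rho,\,M]$. A randomised algorithm must be correct for all parameters together with probability at least $2/3$.

A junction tree is given with the network. We assume that it has $O(n)$ cliques, that each clique has at most three neighbours, and that each variable has a *home clique* of its own which contains its family. This form is obtained by duplicating cliques, so cliques need not be maximal. The parameters and outputs of a variable share its home. We write $w$ for the size of the largest clique table and $N$ for the sum of all table sizes, and we count arithmetic operations at unit cost. One propagation, inward and outward, then gives all posterior clique marginals in time $O(N)$.

## 3 BOUNDING ALL OUTPUTS AT ONCE

We first write all sensitivity functions of one parameter in a common form. We then show that the family outputs control all others.

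### 3.1 SEPARATING THE SHIFT FROM THE OUTPUT

The parameter $x$ divides the configurations of the network into three *cells*,

$$C_1=\{\pi\text{ and }b\},\qquad C_2=\{\pi\text{ and not }b\},\qquad C_3=\{\text{not }\pi\}.$$

Let $q_i=P(C_i)$; cells with $q_i=0$ are dropped from the sums below. Changing $x_0$ to $x\in(0,1)$ multiplies the probability of each configuration in $C_i$ by $1+\sigma_i(x-x_0)$, where

$$\sigma_1=\frac1{x_0},\qquad\sigma_2=-\frac1{1-x_0},\qquad\sigma_3=0.$$

With $\mu=\sum_iq_i\sigma_i$, the probability of the evidence is thus multiplied by $1+\mu(x-x_0)$. In particular, $s=x_0-1/\mu$ if $\mu\ne0$. For any event $a$ we have

$$f_a(x)=\frac{\sum_iq_i\,(1+\sigma_i(x-x_0))\,P(a\mid C_i)}{1+\mu(x-x_0)}.$$

Subtracting $f_a(x_0)=\sum_iq_iP(a\mid C_i)$ gives

$$f_a(x)-f_a(x_0)=f_a'(x_0)\,\varphi(x),\qquad\varphi(x)=\frac{x-x_0}{1+\mu(x-x_0)},\tag{1}$$

where

$$f_a'(x_0)=\sum_id_i\,P(a\mid C_i),\qquad d_i=q_i(\sigma_i-\mu).\tag{2}$$

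If $\sigma$ denotes the random variable that equals $\sigma_i$ on $C_i$, then (2) is the covariance under $P$ of $\sigma$ and the indicator of $a$. This form of the derivative is known, as is its relation to family marginals [7, 12]. Since $\varphi$ does not depend on $a$, the output with the largest sensitivity value also shows the largest change for every finite shift.

The numbers $d_i$ sum to zero, and

$$d_1=q_1\Big(\frac{q_2+q_3}{x_0}+\frac{q_2}{1-x_0}\Big)\ge0,\qquad-d_2=q_2\Big(\frac{q_1+q_3}{1-x_0}+\frac{q_1}{x_0}\Big)\ge0.\tag{3}$$

Hence $d_3=|d_2|-d_1$. As each $P(a\mid C_i)$ lies in $[0,1]$, we find for every event $a$ that $|f_a'(x_0)|\le U$, where

$$U=\tfrac12\sum_i|d_i|=\max\{d_1,|d_2|\}=\min\{d_1,|d_2|\}+|d_3|.\tag{4}$$

### 3.2 ESTABLISHING TWO-SIDED BOUNDS

The bound $U$ is attained by the event $C_1$ or $C_2$, but these events need not be outputs. We show that the two terms on the right of (4) are nevertheless accounted for by outputs.

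Consider first the value $b$. It holds throughout $C_1$ and nowhere in $C_2$. With $\theta=P(b\mid C_3)$, or $\theta=0$ if $q_3=0$, equation (2) gives

$$f_b'(x_0)=d_1+\theta d_3=(1-\theta)\,d_1+\theta\,|d_2|\ \ge\ \min\{d_1,|d_2|\}.$$

Next consider a parent value $\pi_j$. It holds wherever $\sigma\ne0$, so the covariance form gives $f'_{\pi_j}(x_0)=\mu\,(1-P(\pi_j))$. In $C_3$ at least one $\pi_j$ fails, and therefore

$$\sum_{j=1}^k|f'_{\pi_j}(x_0)|\ \ge\ |\mu|\,q_3=|d_3|.$$

By (4), the sensitivity values of the family outputs add up to at least $U$. All of them follow from the posterior marginal of the family, because $f_b'(x_0)=q_1/x_0-\mu P(b)$. Together with (1), this proves our first result.

**Theorem 3.1** *For every event $a$ and every $x\in(0,1)$,*

$$|f_a(x)-f_a(x_0)|\ \le\ U\,|\varphi(x)|\ \le\ |f_b(x)-f_b(x_0)|+\sum_{j=1}^k|f_{\pi_j}(x)-f_{\pi_j}(x_0)|.$$

*In particular,*

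$$L\le M\le U\le(k+1)L.$$

*One propagation gives $L$ and $U$ for all parameters. For networks with at most $k$ parents per variable, a $(k+1)$-screening thus takes time $O(N)$.*

The factor does not depend on the size of the network, its parameter values, or the probability of the evidence. Observed family members contribute nothing to the sum, so $k+1$ can be replaced by the number of unobserved members. Moreover, the same family outputs serve for all evidence. The factor $k+1$ therefore also holds if each output's sensitivity value is first averaged or maximised over a collection of evidence profiles.

Unit-cost arithmetic is not essential here. Neither the $q_i$ nor the expressions (3) require subtraction, so floating-point numbers with $O(\log N)$ digits give $U$ with relative error at most $1/N$.

The theorem also locates vertices. For $\mu\ne0$ we have $|r|=(x_0-s)^2|f_a'(x_0)|$. No output thus has its vertex farther than $|x_0-s|\sqrt U$ from the asymptote, and some family output reaches at least a fraction $1/\sqrt{k+1}$ of this distance.

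**Example 3.2** For $x_0=0.1$, $s=-2$ and an output of value $0.6$, the analysis in [14] bounds the sensitivity value by $0.95$ and allows for a vertex with $x\in[0,0.05]$. Suppose that $B$ has two parents and is observed to be $b$. Then $q_2=0$, $q_1=1/21$ and $U=200/441\approx0.45$. Every vertex lies to the left of $-0.58$, and one of the two parents has a sensitivity value of at least $0.22$.

The difference can be much larger. Let $x_0=0.5$, $q_1=0.006$ and $q_2=0.004$, so that $s=-249.5$. For an output of value $0.5$, the bound from [14] is $0.998$, whereas we find $0.008\le M\le0.012$. As $q_1$ and $q_2$ are scaled to zero, the former bound tends to one and $M$ tends to zero. □

**Example 3.3** Let $B$ be binary with all parameters equal to $1/2$, and let its $k$ parents be roots with $p(\pi_j)=1-2\eta$. An observed child of $B$ has likelihood $1-\eta$ given $b$, and $\eta$ otherwise. A further variable $A$ is true exactly on $C_1$. With $q=(1-2\eta)^k$ we find

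$$f_b'(x_0)=4\eta q(1-\eta),\qquad f_{\pi_j}'(x_0)=4\eta q(1-2\eta),$$

while $A$ has sensitivity value $d_1=2q(1-\eta)\big(1-(1-2\eta)^{k+1}\big)$. Hence

$$\frac ML=\frac{1-(1-2\eta)^{k+1}}{2\eta},$$

which tends to $k+1$ as $\eta\to0$. □

This example shows only that $L$ is no better than claimed. It leaves open whether another fast method could do better, which is the subject of the next two sections.

## 4 IMPROVING THE FACTOR

From here on, $k$ is a fixed bound on the number of parents, and the number of values per variable is bounded as well. Each clique is then home to $O(1)$ parameters and outputs. Both algorithms in this section make an additive error that is a small multiple of $U$. Theorem 3.1 turns this into a small *relative* error in $M$.

### 4.1 SAMPLING FROM THE CELLS

Estimating sensitivity values by simulation was proposed by Laskey [12]. We sample from each cell separately, so that rare cells cause no difficulty.

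After one propagation, a configuration can be drawn from $P$ by drawing the state of one clique and then moving outward, each time conditioning on a separator [8]. To draw from $P(\cdot\mid C_i)$, we start at the home clique of $B$ and restrict its table to $C_i$. If this table is ordered by parent configuration and then by the value of $B$, each cell consists of at most two intervals. Cumulative tables for all home cliques, and for all edges in both directions, are prepared in time $O(N)$. By binary search, a sample then costs $O(n\log w)$.

Fix $\varepsilon\in(0,1)$ and let $\eta=\varepsilon/(2(k+1))$. For each parameter and each of its cells of positive probability, we draw $O(\eta^{-2}\log n)$ samples. By Hoeffding's inequality and a union bound, all $O(n^2)$ probabilities $P(a\mid C_i)$ are then estimated within $\eta$, with probability at least $2/3$. Substituting the estimates in (2) gives an error of at most

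$$\eta\sum_i|d_i|=2\eta U\le\varepsilon M.$$

For each parameter, the largest absolute estimate divided by $1+\varepsilon$ lies between $M(1-\varepsilon)/(1+\varepsilon)$ and $M$. We have shown the following.

**Theorem 4.1** *For fixed $\varepsilon>0$, a randomised algorithm estimates the derivatives for all pairs of a parameter and an output, each with error at most $\varepsilon$ times that parameter's $M$, in time $O(N+n^2\log n\log w)$. A $\rho$-screening for any fixed $\rho>1$ takes the same time.*

A complete exact analysis by repeated propagation takes time $O(nN)$. For networks with very large cliques, an arbitrarily accurate screening thus costs no more than a constant number of propagations.

### 4.2 EXPLOITING SMALL CLIQUES

For small cliques, the term $n^2$ dominates. We reduce it by splitting the junction tree and sketching the inner products that arise. Sampling coordinates is a standard device for inner products [4, 5].

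Consider a subtree with $K$ cliques, initially the whole tree. We choose a clique $G$ whose removal leaves at most three components, each with at most $K/2$ cliques. These components and $\{G\}$ are called the *parts*. We say that $G$ *splits* a parameter and an output of the subtree unless their homes lie in the same component. After treating the split pairs we recurse on the components. Every pair is split at one of the $O(\log n)$ levels.

Let $z$ range over the states of $G$ of positive probability. For a split pair, the family of the parameter and the variable of the output are independent given $z$. Equation (2) therefore becomes

$$f_a'(x_0)=\langle g_x,h_a\rangle,\qquad g_x(z)=\sum_id_iP(z\mid C_i),\qquad h_a(z)=P(a\mid z).\tag{5}$$

Here $\|g_x\|_1\le2U$ and $0\le h_a\le1$. One outward pass from $G$ gives the joint table of $G$ with each clique of the subtree, at cost $O(w^2)$ per clique. These tables give all vectors $g_x$ and $h_a$. Parameters with $g_x=0$ need no work at this clique.

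Fix $\rho>1$, put $\eta=(1-1/\rho)/(4(k+1))$, and let $\ell$ be a positive integer. A *sketch* of $g_x$ is a multiset of $\ell$ independent draws of a pair $(z,\operatorname{sign}g_x(z))$, where $z$ has probability $|g_x(z)|/\|g_x\|_1$. There are at most

$$\Gamma=\binom{2w+\ell}{\ell}$$

possible sketches. Given a sketch, let $y_a$ be the average of the signed values $h_a(z)$ over its elements. The mean of $y_a$ is $\langle g_x,h_a\rangle/\|g_x\|_1$. We call $a$ *accurate* if $y_a$ is within $\eta$ of this mean. By Hoeffding's inequality, an output is inaccurate with probability at most $\beta=2\exp(-\ell\eta^2/2)$.

The algorithm has two steps.

1. For every possible sketch and every part, sort the outputs of the part by decreasing $|y_a|$.
2. For every parameter, draw a sketch. In each part that is split from the parameter, evaluate (5) exactly for the first $\lfloor4\beta m\rfloor+1$ outputs in the corresponding list, or for all if there are fewer. Here $m$ is the number of outputs in the part.

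For each parameter we report the largest absolute value evaluated at any level. This never exceeds $M$.

Let $a^*$ attain $M$ for a parameter, and consider the level at which this pair is split. If $\beta>1/4$, all outputs of its part are evaluated. Otherwise, by Markov's inequality, with probability at least $1-\beta-1/4\ge1/2$ the output $a^*$ is accurate and at most $4\beta m$ outputs of its part are inaccurate. In that case either $a^*$ is evaluated, or some accurate $a$ with $|y_a|\ge|y_{a^*}|$ is. Such an output satisfies

$$|f_a'(x_0)|\ \ge\ M-2\eta\|g_x\|_1\ \ge\ M-4\eta(k+1)M=M/\rho.$$

Repeating step 2 a total of $O(\log n)$ times makes the result correct for all parameters with probability at least $2/3$. Summed over all levels, the running time is

$$n\,(\Gamma+\beta n)\cdot\operatorname{poly}(w,\log n).$$

It remains to choose $\ell$. If $w\le C\ln n$, we take $\ell=\lceil\kappa\ln n\rceil$. Then $\Gamma\le(\mathrm e(1+2C/\kappa))^{\ell}$, which is $O(\sqrt n)$ for a small enough constant $\kappa>0$, while $\beta\le2n^{-\kappa\eta^2/2}$. If $w=o(\log n)$, we take $\ell=\lceil2\eta^{-2}\ln n\rceil$. Then $\beta n\le2$ and $\Gamma\le(\mathrm e(1+\ell/(2w)))^{2w}=n^{o(1)}$. This gives the following result.

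**Theorem 4.2** *Fix $\rho>1$. For every constant $C$ there is a $\delta>0$ such that a randomised $\rho$-screening of networks with $w\le C\log n$ takes time $O(n^{2-\delta})$. If $w=o(\log n)$, it takes time $n^{1+o(1)}$.*

## 5 THE INFEASIBILITY OF A SMALLER FACTOR

We now show that beyond logarithmic table size, no constant factor below $k+1$ can be obtained in truly subquadratic time. We fix $k\ge2$ and $1\le\rho<k+1$, and encode a hard problem on sets in a network.

### 5.1 OBTAINING A HARD PROBLEM ON SETS

The *Orthogonal Vectors* problem asks whether two lists of $\nu$ vectors in $\{0,1\}^d$ contain a pair, one from each list, with disjoint supports. The *Orthogonal Vectors Conjecture* states that for every $\delta>0$ there is a $c$ such that no randomised algorithm solves this problem for $d=c\log_2\nu$ in time $O(\nu^{2-\delta})$. The conjecture follows from the Strong Exponential Time Hypothesis for randomised algorithms [17].

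We use the following protocol, due to Rubinstein [16, Theorem 3.1] and amplified by Chen [4, Lemma D.2]. Fix constants $\alpha\ge1$ and $\gamma\in(0,1/2)$. Alice and Bob each hold a vector in $\{0,1\}^d$. Alice receives at most $d/\alpha$ bits of advice, the two share $\log_2d+O(1)$ random bits, Bob sends $O(1)$ bits, and Alice accepts or rejects. Both compute in time polynomial in $d$. If the supports are disjoint, some advice makes Alice always accept. Otherwise she accepts with probability at most $\gamma$ for every advice.

The standard way to use such a protocol [1] is as follows. Given $\delta\in(0,1)$, take the constant $c$ that the conjecture provides for $\delta/4$, and let $\alpha=2c/\delta$. Let the universe consist of all pairs of a random string and a message; its size is $O(\log\nu)$. For Bob's $i$th vector, let $S_i$ contain each random string paired with the message that he sends on it. For a fixed advice and Alice's $m$th vector, let $T_m$ contain the pairs that she accepts. Her acceptance probability is then $|S_i\cap T_m|/|S_i|$.

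There are at most $\nu^{\delta/2}$ advice strings. If the resulting instances could each be decided in time $O(\nu^{2-\delta})$, with logarithmically many repetitions to reduce the error, Orthogonal Vectors would be solved in time $O(\nu^{2-\delta/4})$. We thus have the following known consequence of the protocol.

**Lemma 5.1** *Assume the Orthogonal Vectors Conjecture. For all $\gamma\in(0,1/2)$ and $\delta\in(0,1)$ there is a $c'$ for which the following problem has no randomised algorithm with time $O(\nu^{2-\delta})$. Given non-empty sets $S_1,\ldots,S_\nu$ and sets $T_1,\ldots,T_\nu$, all contained in $[u]=\{1,\ldots,u\}$ with $u\le c'\log\nu$, distinguish between the cases*

- *(yes) $S_i\subseteq T_m$ for some $i$ and $m$;*
- *(no) $|S_i\cap T_m|\le\gamma|S_i|$ for all $i$ and $m$.*

### 5.2 CONSTRUCTING THE NETWORK

We take an instance of this problem with $\gamma=1/(k+1)$, and pad $u$ to a power of two. We choose a constant $J$, also a power of two, so large that $\theta_0=1-(2k+2)/J$ satisfies

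$$1-\theta_0\le\frac1{k+1}\qquad\text{and}\qquad(k+1)\,\theta_0^2>\rho.\tag{6}$$

Let $I_0,\ldots,I_k$ be disjoint subsets of $[J]$ with $|I_0|=1$ and $|I_j|=2$ for $j\ge1$, and let $I$ be their union. We identify $\Omega=[u]\times[J]$ with $\{0,1\}^\lambda$, where $2^\lambda=uJ=O(\log\nu)$. On $\Omega$ we define the Boolean *target functions*

$$v_{ij}(y)=0\iff y\in S_i\times I_j,\qquad a_m(y)=1\iff y\in T_m\times I,$$

for $i,m\in[\nu]$ and $j=0,\ldots,k$. The posterior of our network will, up to a small error, describe a uniform point $Y\in\Omega$ together with the values of these functions.

**Hidden variables.** By evaluating its disjunctive normal form, each target function is computed by a sequence of $O(\lambda2^\lambda)$ AND and NOT gates that stores only $O(1)$ intermediate bits at a time. The intermediate bits could themselves be sensitive outputs. We therefore mask all of them with one random bit $R$, a simple instance of the masking used for private circuits [10]. The hidden variables, all binary, are:

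- the bit $R$ and bits $W_1,\ldots,W_\lambda$, which define $Y=(W_1\oplus R,\ldots,W_\lambda\oplus R)$;
- one variable for each gate, intended to equal the gate's value on $Y$, plus $R$ modulo two;
- two variables $V,V'$ for each target function, where $V$ is intended to equal the function's value on $Y$ and $V'$ to equal $R(1-V)$.

The variables $V$ for $v_{ij}$ and $a_m$ are called $V_{ij}$ and $A_m$. We write $Q$ for the distribution in which $R,W_1,\ldots,W_\lambda$ are independent and uniform and all other variables have their intended values. Under $Q$, the point $Y$ is uniform and independent of $R$.

**Penalties.** We express the intended values through three kinds of penalty.

- For a NOT gate with input variable $X_1$ and new variable $X_2$, the penalty is $1$ if $X_1=X_2$ and $0$ otherwise.
- For an AND gate with input variables $X_1,X_2$ and new variable $X_3$, put $y_i=X_i\oplus R$. The penalty is
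$$2y_3-y_1-y_2-(y_1\oplus y_2)+2(y_1\oplus y_3)+2(y_2\oplus y_3).$$
This is twice Rosenberg's penalty [15]. It equals $0$ if $y_3=y_1y_2$, and $2$ or $6$ otherwise. Since $y_i\oplus y_j=X_i\oplus X_j$, each term depends on at most two hidden variables.
- For a target function whose last gate has variable $X$, the penalty is $(X+R-V-2V')^2$, with new variables $V,V'$. It vanishes exactly when $V=X\oplus R$ and $V'=XR=R(1-V)$.

Each penalty takes non-negative integer values and is a sum of $O(1)$ bounded integer terms, each on at most two variables. For any values of its older variables, it vanishes for exactly one of the at most four assignments to its new variables. Let $H$ be the sum of all penalties, and let $D=\nu\operatorname{polylog}\nu$ be their number.

**Arcs and parameters.** The variable $V_{i0}$ has the parents $V_{i1},\ldots,V_{ik}$, and all other hidden variables are roots. All parameters of hidden variables equal $1/2$, so their joint prior is uniform.

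Let $\Lambda=\lceil\log_2(3D\nu)\rceil$. For each term $\psi$ of each penalty, and each assignment $\xi$ to the variables of $\psi$, we add $\Lambda\,(\psi(\xi)-\min\psi)$ observed binary leaves with these variables as parents. The observed value of such a leaf has probability $1/3$ given $\xi$, and $2/3$ given any other assignment. The posterior $P$ of the hidden variables is then proportional to $2^{-\Lambda H}$.

The configurations with $H=0$ have total weight $2^{\lambda+1}$, and $P(\cdot\mid H=0)=Q$. Summing out the new variables of the penalties in reverse order shows that all configurations together have weight at most $2^{\lambda+1}(1+3\cdot2^{-\Lambda})^D$. The total variation distance between $P$ and $Q$ is therefore at most

$$P(H>0)\le1-(1+3\cdot2^{-\Lambda})^{-D}\le3D\,2^{-\Lambda}\le1/\nu.\tag{7}$$

**The junction tree.** We form a path with one clique per penalty. The penalties are taken in the order of computation, and the functions $v_{i0},\ldots,v_{ik}$ are treated consecutively for each $i$. A clique contains $R,W_1,\ldots,W_\lambda$, the variables of its penalty, and the $O(1)$ gate variables currently stored. Throughout the stretch for index $i$, it also contains $V_{i0},\ldots,V_{ik}$.

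Each variable now occupies an interval of the path, and the family of each hidden variable lies in a clique. We insert copies of cliques to provide the homes, adding each observed leaf to its own copy of the clique of its penalty. The result is a junction tree of the form assumed in Section 2, with

$$w\le2^{\lambda+k+O(1)}=O(\log\nu),\qquad n\ge\nu,\qquad N=\nu\operatorname{polylog}\nu.$$

The whole construction takes time $\nu\operatorname{polylog}\nu$.

### 5.3 ESTABLISHING THE GAP

For each $i$ we study the parameter

$$x=p(V_{i0}=1\mid V_{i1}=\cdots=V_{ik}=1),$$

with original value $1/2$. We write $M_i$ for its largest sensitivity value, and put $\tau_i=|S_i|/(uJ)$. Note that $1/(uJ)\le\tau_i\le1/J$.

Each derivative is the covariance of an indicator with $\sigma$, and here $|\sigma|\le2$. By (7), replacing $P$ by $Q$ changes it by $O(1/\nu)$, which is $o(\tau_i)$. We may therefore compute under $Q$.

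Under $Q$, the cells correspond to the subsets $C_2=S_i\times I_0$ and $C_3=S_i\times(I\setminus I_0)$ of $\Omega$, and $C_1$ is the remainder. Thus $q_2=\tau_i$, $q_3=2k\tau_i$ and $\mu=2\theta$, where $\theta=1-(2k+2)\tau_i$ lies in $[\theta_0,1]$. It follows that

$$d_2=-2\tau_i(1+\theta),\qquad d_3=-4k\tau_i\theta,\qquad4(k+1)\tau_i\theta_0\ \le\ U=d_1\ \le\ 4(k+1)\tau_i.$$

We now go through all outputs. The two values of a binary variable have the same sensitivity value, and observed variables have sensitivity value zero. The variables $R$, $W_1,\ldots,W_\lambda$ and all gate variables are independent of $Y$, so their covariance with $\sigma$ is zero. A variable $V'=R(1-V)$ has half the sensitivity value of its $V$.

There remain the events $V_{i'j}=0$ and $A_m=1$. Each corresponds to a subset $F$ of $[u]\times I$, and by (2) its derivative is

$$U\,Q(F\mid C_1)-\Big(|d_2|\,Q(F\mid C_2)+|d_3|\,Q(F\mid C_3)\Big).\tag{8}$$

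The cell $C_1$ is obtained from $\Omega$ by removing part of $[u]\times I$. Hence $Q(F\mid C_1)\le|I|/J\le1-\theta_0$, and by (6) the first term of (8) lies in $[0,4\tau_i]$. For the bracketed term there are three cases.

- If $F=S_{i'}\times I_0$, then $F$ misses $C_3$, and the term is at most $|d_2|\le4\tau_i$.
- If $F=S_{i'}\times I_j$ with $j\ge1$, then $F$ misses $C_2$ and $Q(F\mid C_3)\le1/k$. The term is at most $|d_3|/k\le4\tau_i$.
- If $F=T_m\times I$, the term equals $U\,|S_i\cap T_m|/|S_i|$.

For a no-instance, the term in the last case is at most $U/(k+1)\le4\tau_i$ as well. Expression (8) is then always a difference of two numbers in $[0,4\tau_i]$, so that

$$M_i\le(1+o(1))\,4\tau_i\qquad\text{for all }i.$$

For a yes-instance with $S_i\subseteq T_m$, the absolute value of (8) for the output $A_m$ is $U(1-Q(F\mid C_1))\ge U\theta_0$. For this $i$,

$$M_i\ge(1-o(1))\,(k+1)\,\theta_0^2\cdot4\tau_i.$$

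By (6), there is a constant $\zeta$ with $1<\zeta<(k+1)\theta_0^2/\rho$. For large $\nu$, a $\rho$-screening reports a value above $4\zeta\tau_i$ for some $i$ exactly when the instance is a yes-instance. A screening in time $O(N^{2-\delta})$ would thus decide the instance in time $O(\nu^{2-\delta/2})$. Applying Lemma 5.1 with $\delta/2$ completes the proof of the following theorem.

**Theorem 5.2** *Assume the Orthogonal Vectors Conjecture. For all $k\ge2$, $1\le\rho<k+1$ and $\delta\in(0,1)$, there is a constant $C$ such that no randomised algorithm computes a $\rho$-screening in time $O(N^{2-\delta})$ for the networks that have*

- *binary variables with at most $k$ parents each,*
- *all parameters in $\{1/3,1/2,2/3\}$, and*
- *a given junction tree with $w\le C\log n$.*

Since $n\le N$, not even the time of $n^{1-\delta}$ propagations suffices to improve on the factor that one propagation provides. Any allowance $w=\omega(\log n)$ eventually exceeds $C\log n$ for every $C$, which gives the last row of Table 1. The bound also shows that the exponent of $n$ in Theorem 4.1 cannot be lowered.

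It is essential for Theorem 3.1 that the family outputs are among the outputs of interest. Suppose that only the variables $A_m$ count. By (8), their sensitivity values under $Q$ are at most $U\max\{\gamma,1-\theta_0\}$ for a no-instance, while one of them is at least $U\theta_0$ for a yes-instance. We may take $\gamma$ arbitrarily small and $J$ arbitrarily large. For a prescribed set of outputs, therefore, no constant factor at all can be obtained in time $O(N^{2-\delta})$ under the same conjecture.

## 6 CONCLUSIONS

The propagation that gives the vertical asymptotes of all sensitivity functions also tells, within a factor $k+1$, how strongly each parameter affects the output that is most sensitive to it. It names an output that comes within this factor, and the guarantee holds for shifts of any size. Under a standard complexity assumption, a smaller constant factor takes essentially quadratic time once the clique tables may be of more than logarithmic size. For smaller tables any factor above one is attainable faster, and for very large tables it costs little more than the propagation itself.

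Our bounds concern one parameter at a time, and this restriction cannot simply be dropped. Let $B$ have a single, uniformly distributed binary parent $A$, without evidence. Raising $p(b\mid a)$ and lowering $p(b\mid\bar a)$ by the same amount leaves both marginals unchanged, yet changes a variable that indicates whether $A$ and $B$ agree. Which small sets of local outputs control the joint variation of several parameters is a question for further research. Another is whether one propagation can approximate the smallest shift that changes the most likely value of some variable, since that shift depends on the margins of the outputs as well as on their slopes.
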